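# Directed dependency trees with interval weights: plausible roots in polynomial time, and coNP-completeness of the common pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dependence of a variable on its parent is measured by an asymmetric score, the best dependency tree is a maximum directed spanning tree. This paper asks what can be inferred about that tree when the scores vary independently in given intervals. The possible scores of the roots are characterized by a condition on directed cycles. This leads to an exact polynomial-time algorithm that finds every node that can be the root. Lower and upper probabilities of the root are then computed to any prescribed relative error, in time polynomial in the number of digits of the scores and of the error. Consequently, optimal reachability probabilities of Markov decision processes with floating-point data can be approximated in polynomial time, and approximating the value of a concurrent reachability game is in TFNP. The algorithm also identifies the reliable arcs that leave a prescribed root. For an arbitrary arc, deciding whether it belongs to all the plausible trees is coNP-complete.

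## 1 Introduction

The problem studied here is the following. For each ordered pair out of $k$ variables, a score measures how well the first variable explains the second. If the scores were known, the directed tree of largest total score could be found by the algorithm of Chu and Liu [6] and Edmonds [8]. A finite sample only provides an interval for each score, for instance through the imprecise Dirichlet model [22]. Many trees are then plausible, and we want to know what they have in common.

For the undirected trees of Chow and Liu [5], the question was answered by Zaffalon [24]. An edge is in the *common pattern*, that is, in all the plausible trees, iff it dominates some edge of each cycle through it. Related results are in [23, 25]. They rely on the fact that a maximum undirected tree is determined by the order of the weights. This fails for directed trees.

The present work settles the directed problem for interval weights. The answer depends on what is asked about the tree.

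- The nodes that can be the root are found exactly in polynomial time (Sections 3 and 4).
- Lower and upper probabilities of the root can be approximated in polynomial time, although writing them in ordinary binary notation may take exponential space (Section 5).
- Membership in the common pattern is decidable in polynomial time for the arcs leaving a prescribed root, and is coNP-complete in general (Section 6).

There are two reasons for considering directed trees. First, a symmetric score cannot say which variable drives which. Asymmetric scores arise from directed information [19] and from additive-noise causal models, where confidence regions for the tree have been built from intervals on the arc weights [17]. In a causal tree, the root is the variable from which all the others descend.

Second, sums over directed trees give the stationary distribution of a Markov chain. Inference about the root is therefore inference about an imprecise Markov chain whose rates may differ by exponentially many orders of magnitude. Linear programming handles imprecise chains [3], but its running time is polynomial in the magnitude of the exponents, not in their number of digits. Frederiksen and Miltersen [10] met this obstacle in concurrent reachability games, where good strategies may need doubly exponentially small probabilities. They evaluated a single chain with floating-point probabilities in polynomial time, and optimized over chains with an NP oracle. This placed the approximation of the value in TFNP[NP], the best earlier bound known to the author. Section 5.3 removes the oracle.

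Several ingredients come from earlier work. The cycle condition used below is that of the max-balanced flows of Schneider and Schneider [20]. Its version with lower and upper bounds is due to Hartmann and Schneider [15]. The inner loop of the algorithm is the usual decreasing iteration for two-sided max-plus systems [7]. Such systems are in general as hard as mean payoff games [1], and the iteration is only pseudo-polynomial. The point of this paper is that the solutions of this particular system are scores of trees. They therefore move little when the weights do, which allows bit scaling [12]. For comparison, deciding whether an arc can lie on a longest path of an acyclic graph with interval weights is NP-complete [4].

## 2 Technical introduction

Let $G=\langle V,E\rangle$ be a strongly connected directed graph without loops, with $k\ge2$ nodes and $m$ arcs. Parallel arcs are allowed. An arc $e=(x,y)$ makes $x$ the parent of $y$, and its head is $h(e)=y$. For $S\subset V$, the arcs that enter and leave $S$ form the sets $\mathrm{in}(S)$ and $\mathrm{out}(S)$.

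A *tree rooted at* $v$ is a set of $k-1$ arcs with no directed cycle, one entering each node other than $v$. Each arc has an interval $[l_e,u_e]$, and $W$ is the product of these intervals. For a weight vector $w$, put

$$w(T)=\sum_{e\in T}w_e,\qquad F_v(w)=\max\{w(T): T\text{ is rooted at }v\}.$$

We call $F_v(w)$ the *score* of the root $v$.

A tree is *plausible* if it has maximum weight among all trees for some $w\in W$. Its root is then a *plausible root*. The *common pattern* is the set of arcs shared by all the plausible trees. When the root is prescribed, only the trees with that root are compared.

The order of the weights does not determine the root. Take three nodes A, B, C, and give the arcs (A,B), (B,A), (B,C), (C,B) the weights $10,7,1,t$, with $t\in[3,5]$. The order of the four weights is fixed. Yet the scores are $11$, $8$ and $7+t$, so both A and C are plausible roots.

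Three questions arise. (i) Which vectors of scores are possible, and can one optimize over them? (ii) Can the same be done when trees are averaged rather than maximized? (iii) What can be said about the arcs? Sections 3 and 4 address the first question, Section 5 the second, and Section 6 the third.

## 3 Identifying the plausible roots

Given $\varphi\in\mathbb R^V$, shift the interval of each arc by the value at its head:

$$L_e=\varphi_{h(e)}+l_e,\qquad U_e=\varphi_{h(e)}+u_e. \tag{1}$$

Say that $e$ *dominates* $f$ if $L_e>U_f$. Call $e$ *exposed* if it dominates an arc of each directed cycle through it. This is the criterion of [24], applied to directed cycles and shifted intervals. Here it recognizes vectors of scores.

**Theorem 1** *The following are equivalent for $\varphi\in\mathbb R^V$.*

*(a) There are $w\in W$ and $c\in\mathbb R$ such that $\varphi_v=F_v(w)+c$ for all $v$.*

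*(b) No arc is exposed.*

*(c) For every nonempty proper subset $S$ of $V$,*
$$\max_{e\in\mathrm{in}(S)}L_e\le\max_{e\in\mathrm{out}(S)}U_e .$$

**Proof.**

(a ⇒ b) Fix an arc $e$, and let $T$ be a tree of maximum $w$-weight among those rooted at $h(e)$. Adding $e$ to $T$ creates exactly one directed cycle $C$, which contains $e$. For each $f\in C$, the set $T+e-f$ is a tree rooted at $h(f)$. Hence

$$F_{h(f)}(w)+w_f\ge F_{h(e)}(w)+w_e,$$

and so $U_f\ge L_e$.

(b ⇒ c) A directed cycle through an arc of $\mathrm{in}(S)$ also contains an arc of $\mathrm{out}(S)$.

(c ⇒ b) Let $e=(x,y)$, and let $S$ be the set of nodes reachable from $y$ along arcs $f$ with $U_f\ge L_e$. If $x\notin S$, then $e$ enters $S$ and dominates all of $\mathrm{out}(S)$, against (c). So such arcs form a path from $y$ to $x$. Together with $e$, it is a cycle on which $e$ dominates nothing.

(b ⇒ a) For each $e$, choose a directed cycle $C_e$ through $e$ on which $e$ dominates nothing. Define $w$ by

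$$\varphi_{h(f)}+w_f=\max\{L_e: f\in C_e\}. \tag{2}$$

The right side lies in $[L_f,U_f]$, so $w\in W$. If $e$ attains the maximum for $f$, then the value (2) of each arc of $C_e$ is at least that of $f$. Thus $\varphi$ satisfies (b), and hence (c), for the one-point intervals $\{w_e\}$. By the first two implications, so does $F(w)$.

Let $c=\max_v(\varphi_v-F_v(w))$, and let $S$ be the set where this maximum is attained. Suppose $S\ne V$. Then

$$\begin{aligned}
\max_{e\in\mathrm{in}(S)}(\varphi_{h(e)}+w_e)
&=c+\max_{e\in\mathrm{in}(S)}(F_{h(e)}(w)+w_e)\\
&\ge c+\max_{e\in\mathrm{out}(S)}(F_{h(e)}(w)+w_e)\\
&>\max_{e\in\mathrm{out}(S)}(\varphi_{h(e)}+w_e).
\end{aligned}$$

The second line is (c) for $F(w)$ and the set $V\setminus S$. The third holds because the arcs leaving $S$ have their heads outside $S$. This contradicts (c) for $\varphi$, so $S=V$. ∎

Call $\varphi$ *feasible* if it satisfies these conditions. For a nonempty set $B\subseteq V$, define

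$$\Phi^B_v=\max_{w\in W}\Big[F_v(w)-\max_{s\in B}F_s(w)\Big]. \tag{3}$$

A node $v$ is a plausible root iff $\Phi^V_v=0$. The smallest and largest values of $F_v-F_s$ over $W$ are $-\Phi^{\{v\}}_s$ and $\Phi^{\{s\}}_v$.

Formula (3) describes $k$ non-convex optimization problems. They have a common solution.

**Proposition 2** *$\Phi^B$ is the greatest feasible vector that is nonpositive on $B$. A single $w^\circ\in W$ attains the maximum in (3) for all $v$.*

**Proof.**

For each $w$, the vector in brackets in (3) is feasible and has maximum zero on $B$. Condition (c) is preserved by coordinatewise maxima, and $\Phi^B$ is the maximum of $k$ such vectors. So $\Phi^B$ is feasible and has maximum zero on $B$. By Theorem 1, $\Phi^B=F(w^\circ)+c$ for some $w^\circ\in W$, and necessarily $c=-\max_{s\in B}F_s(w^\circ)$.

If a feasible vector $F(w)+c'$ is nonpositive on $B$, then $c'\le-\max_{s\in B}F_s(w)$. The vector is therefore at most $\Phi^B$. ∎

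In particular, there is one choice of the weights under which all the plausible roots are optimal at once.

**Lemma 3** *If each endpoint of each interval is increased by an amount in $[0,1]$, giving valid intervals, then each coordinate of $\Phi^B$ changes by at most $k-1$.*

**Proof.**

Let $[l'_e,u'_e]$ be the new intervals. For $t\in[0,1]^E$, put

$$w_e=(1-t_e)l_e+t_eu_e,\qquad w'_e=(1-t_e)l'_e+t_eu'_e.$$

As $t$ varies, these vectors cover the old and the new box. We have $0\le w'_e-w_e\le1$, and so $0\le F_v(w')-F_v(w)\le k-1$ for every $v$. The bracket in (3) thus changes by at most $k-1$ for each $t$. ∎

## 4 Root detection algorithm

Suppose that the endpoints are rational. Adding one constant to all of them leaves $\Phi^B$ unchanged. Multiplying them by a positive constant multiplies $\Phi^B$ by that constant. We may therefore assume that they are integers in $[0,2^b)$, with $b$ polynomial in the input length. The algorithm reveals their binary digits one at a time.

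**Algorithm 4**

1. LET $\varphi_v=0$ for all $v\in V$.
2. FOR $j=b-1,\dots,0$
   - (a) take $[\lfloor l_e/2^j\rfloor,\lfloor u_e/2^j\rfloor]$, $e\in E$, as the current intervals.
   - (b) Replace $\varphi_v$ by $2\varphi_v+k-1$ for all $v\in V$.
   - (c) Replace $\varphi_v$ by $\min(\varphi_v,0)$ for all $v\in B$.
   - (d) WHILE an arc $e$ is exposed, for $\varphi$ and the current intervals, decrease $\varphi_{h(e)}$ by 1.
3. END FOR.
4. Output $\varphi$.

**Theorem 5** *Algorithm 4 outputs $\Phi^B$ after at most $2bk(k-1)$ decrements. Hence, for rational intervals, the plausible roots and the exact bounds on each difference $F_v-F_s$ are computable in polynomial time.*

**Proof.**

Let $\Psi^j$ be the vector (3) for the intervals of round $j$. For $j=b$ all the endpoints are zero, so $\Psi^b=0$. We show by downward induction that round $j$ ends with $\varphi=\Psi^j$. The vector $\varphi$ is integral throughout.

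Each endpoint of round $j$ is twice the preceding one, plus 0 or 1. Lemma 3 gives

$$|\Psi^j_v-2\Psi^{j+1}_v|\le k-1 .$$

Since $\Psi^j$ is nonpositive on $B$, after step 2(c) we have

$$\Psi^j_v\le\varphi_v\le\Psi^j_v+2(k-1)\qquad\text{for all }v. \tag{4}$$

We claim that step 2(d) preserves the first inequality. Write $l,u$ for the current endpoints, and let $e$ be exposed for $\varphi$. Since $\Psi^j$ is feasible, there is a directed cycle through $e$ on which $e$ dominates nothing for $\Psi^j$. On this cycle, $e$ dominates some arc $f$ for $\varphi$. By integrality,

$$\varphi_{h(e)}+l_e\ \ge\ \varphi_{h(f)}+u_f+1\ \ge\ \Psi^j_{h(f)}+u_f+1\ \ge\ \Psi^j_{h(e)}+l_e+1 .$$

This proves the claim.

By (4), the loop stops after at most $2k(k-1)$ decrements. At that point $\varphi$ is feasible, nonpositive on $B$, and at least $\Psi^j$. Proposition 2 gives $\varphi=\Psi^j$.

Finally, one graph search decides whether a given arc is exposed, so each step takes polynomial time. ∎

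### 4.1 Computational complexity

An arc $e$ is exposed iff its endpoints lie in different strong components of the graph formed by the arcs $f$ with $U_f\ge L_e$. Tarjan's algorithm [21] builds the hierarchy of these components, for all thresholds together, in time $O(m\log m)$. One nearest-common-ancestor query per arc then finds the exposed arcs.

Algorithm 4 therefore needs $O(bk^2m\log m)$ operations on integers with $O(b+\log k)$ digits. Applying (2) to its output yields the weights $w^\circ$ of Proposition 2.

## 5 Lower and upper probabilities of the root

### 5.1 Definitions

If the weights are logarithmic Bayesian scores, the posterior probability of a tree $T$ is proportional to $2^{w(T)}$. Put

$$Z_v(w)=\sum_{T\text{ rooted at }v}2^{w(T)},\qquad Z_A(w)=\sum_{v\in A}Z_v(w).$$

For nonempty $A,B\subseteq V$, let

$$\rho(A,B)=\max_{w\in W}\frac{Z_A(w)}{Z_B(w)} .$$

The upper probability that the root lies in $A$ is $\rho(A,V)$. The lower probability is $1/\rho(V,A)$.

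A *circulation* is a vector in $\mathbb R^E$ whose inflow equals its outflow at each node. We use two classical results.

- *The Markov chain tree theorem* [11, 18]. For a positive vector $z$, the numbers $z_{h(e)}2^{w_e}$ form a circulation iff $z$ is proportional to $Z(w)$. Equivalently, $Z(w)$ is proportional to the stationary distribution of the chain that jumps from $y$ to $x$ at rate $2^{w_e}$, for each arc $e=(x,y)$.
- *Hoffman's theorem* [16]. If $a_e\le a'_e$ for all $e$, there is a circulation between $a$ and $a'$ iff $\sum_{\mathrm{in}(S)}a_e\le\sum_{\mathrm{out}(S)}a'_e$ for all $S$.

Together they show that a positive $z$ is proportional to $Z(w)$ for some $w\in W$ iff

$$\sum_{e\in\mathrm{in}(S)}z_{h(e)}2^{l_e}\le\sum_{e\in\mathrm{out}(S)}z_{h(e)}2^{u_e}\qquad\text{for all }S. \tag{5}$$

These constraints are linear, but their coefficients can have exponentially many digits. Theorem 5 supplies a change of variables after which the coefficients can be shortened.

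### 5.2 Computation of the bounds

**Theorem 6** *Given rational intervals, nonempty sets $A,B\subseteq V$ and a rational $\delta\in(0,1]$, one can compute rationals $\alpha$ and $\tilde\rho$ such that*

$$2^{-\delta}\le\frac{2^\alpha\tilde\rho}{\rho(A,B)}\le2^\delta ,$$

*in time polynomial in the binary length of the input.*

**Proof.**

Write $\rho=\rho(A,B)$, and put $\eta=\delta/(8k)$ and $K=m^k$. There are at most $K$ trees.

*Change of variables.* Compute $\varphi=\Phi^B$ by Theorem 5, and let $L,U$ be as in (1). For $w\in W$, put

$$y_v(w)=2^{-\varphi_v}Z_v(w)/Z_B(w).$$

The ratio $Z_v(w)/Z_B(w)$ is within a factor $K$ of $2^{F_v(w)-\max_{s\in B}F_s(w)}$. So (3) gives $y_v(w)\le K$ for all $v$ and $w$. Proposition 2 gives $y_v(w^\circ)\ge1/K$ for all $v$.

Define

$$R(y)=\frac{\sum_{v\in A}2^{\varphi_v}y_v}{\sum_{v\in B}2^{\varphi_v}y_v},\qquad Q=[\eta/K,K]^V .$$

Let $\mathcal C(\theta)$ be the system

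$$\sum_{e\in\mathrm{in}(S)}2^{L_e}y_{h(e)}\le\theta\sum_{e\in\mathrm{out}(S)}2^{U_e}y_{h(e)}\qquad(\emptyset\ne S\ne V).$$

By (5), each $y(w)$ satisfies $\mathcal C(1)$. Let $w^*$ attain $\rho$, and put $y^*=(1-\eta)y(w^*)+\eta\,y(w^\circ)$. The denominator of $R$ equals 1 at every $y(w)$. Hence

$$y^*\in Q,\qquad y^*\text{ satisfies }\mathcal C(1),\qquad R(y^*)\ge(1-\eta)\rho. \tag{6}$$

*Shortening the exponents.* Let $g$ be the least integer with $2^g\ge12mK^2/\eta^2$. Sort the $2m$ numbers $L_e,U_e$. Reduce to $g$ each gap between consecutive numbers that exceeds $g$, and translate the smallest number to zero. This gives numbers $L'_e\le U'_e$ in $[0,2mg]$. Let $\mathcal C'(\theta)$ be the system with these exponents.

We claim that if $1\le\theta\le2$ and $y\in Q$ satisfies one of the two systems with parameter $\theta$, then $y$ satisfies the other with parameter $\theta(1+\eta)$.

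Fix $S$. In each system, divide the inequality for $S$ by $2^M$, where $M$ is the largest exponent that occurs in it. Call a term *leading* if no reduced gap separates its exponent from $M$. Leading terms are now identical in the two systems. In either system, the remaining terms sum to at most

$$\tau=mK2^{-g}\le\eta^2/(12K).$$

Let $\sigma$ and $\sigma'$ be the sums of the leading terms over $\mathrm{in}(S)$ and $\mathrm{out}(S)$. One leading term has coefficient 1, so $\sigma+\sigma'\ge\eta/K$. The assumed inequality gives $\sigma\le\theta(\sigma'+\tau)$.

It follows that $3\sigma'+2\tau\ge\eta/K$. Hence $\sigma'\ge\eta/(4K)$, and so $3\tau\le\eta\sigma'$. The left side of the inequality in the other system is therefore at most

$$\sigma+\tau\le\theta\sigma'+3\tau\le\theta(1+\eta)\sigma' .$$

This proves the claim.

*The linear program.* Compute rationals $\lambda_e$ and $\mu_e$ that approximate $2^{L'_e}$ and $2^{U'_e}$ from above, within a factor $1+\eta$.

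Put $\alpha=\max_{v\in A}\varphi_v$, and recall that $\max_{v\in B}\varphi_v=0$. Both the numerator and the denominator of $2^{-\alpha}R$ then have largest coefficient 1. Approximate all their coefficients from above by rationals, with absolute error at most $\eta^2/(kK^2)$. On $Q$, the resulting function $\tilde R$ is within a factor $1+\eta$ of $2^{-\alpha}R$.

Let $\tilde\rho$ be the maximum of $\tilde R(y)$ over the points $y\in Q$ and the circulations $\xi$ such that

$$\lambda_e\,y_{h(e)}\le\xi_e\le(1+\eta)^2\mu_e\,y_{h(e)}\qquad(e\in E). \tag{7}$$

This is a linear-fractional program with a positive denominator, and all its numbers have polynomially many digits. Normalizing the denominator turns it into a linear program, which is solved in polynomial time.

*The error.* By (6) and the claim, $y^*$ satisfies $\mathcal C'(1+\eta)$. By Hoffman's theorem it extends to a solution of (7). Therefore

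$$2^\alpha\tilde\rho\ge\frac{1-\eta}{1+\eta}\,\rho\ge(1+\eta)^{-3}\rho .$$

Conversely, any solution of (7) satisfies $\mathcal C'((1+\eta)^3)$. By the claim, it satisfies $\mathcal C((1+\eta)^4)$. Apply (5) with the upper endpoints raised by $4\log_2(1+\eta)$. It gives $R(y)=Z_A(w')/Z_B(w')$ for some $w'$ in this larger box.

The vector $w_e=\min(w'_e,u_e)$ lies in $W$, and $1\le Z_v(w')/Z_v(w)\le(1+\eta)^{4(k-1)}$ for all $v$. Hence

$$2^\alpha\tilde\rho\le(1+\eta)^{4(k-1)+1}\rho .$$

The theorem follows from $(1+\eta)^{4k}\le e^{\delta/2}\le2^\delta$. ∎

### 5.3 Markov decision processes

A *floating-point number* is a number $q2^\nu$, where the positive rational $q$ and the integer $\nu$ are written in binary.

Consider a finite Markov decision process with a start state and a target state. Each state other than the target has at least one action. An action is a nonempty list of successors with floating-point weights, and the next state is drawn with probability proportional to weight. A successor may be listed more than once.

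The largest and the smallest probability of reaching the target are attained by deterministic stationary policies [2, Section 10.6].

**Corollary 7** *For a Markov decision process with floating-point weights, the largest and the smallest probability of reaching the target can be approximated within $\delta$, in time polynomial in the input length and in $\log(1/\delta)$.*

**Proof.**

Assume that $\delta\le1$ is a power of two. Discard the states that cannot be reached from the start. We may assume that the target remains and differs from the start.

Let $n$ be the total length of the lists. Let $p$ be a power of two that is at most every positive transition probability. Put

$$\gamma=\frac{\delta p^n}{4n},\qquad \zeta=\frac{\delta\gamma}{8n^2}.$$

These three numbers can be chosen with floating-point representations of polynomial length.

Add a terminal state *stop* to each list, with weight $\gamma$ times the largest weight in that list. Each step now stops with probability between $\gamma/(n+1)$ and $\gamma$.

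Fix a deterministic stationary policy in the original process. From any state, with probability at least $p^n$, the process arrives within $n$ steps at the target or at a state from which the target is unreachable. The expected time until this happens is at most $np^{-n}$. So stopping changes the value of the policy, and hence both optimal values, by at most $\gamma np^{-n}=\delta/4$.

Now form a continuous-time chain whose nodes are the states and the actions.

- A state jumps to each of its actions at a rate in $[\zeta,1]$.
- An action jumps to its successors at rates equal to their weights.
- The target and *stop* jump to the start at rate 1.

The chain is irreducible. Reversing the jumps and taking logarithms of the rates gives a graph with interval weights. By the Markov chain tree theorem,

$$\frac{Z_{\text{target}}}{Z_{\text{target}}+Z_{\text{stop}}} \tag{8}$$

is the long-run fraction of trips from the start that end at the target. It is thus the value of the randomized stationary policy defined by the rates.

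Conversely, a deterministic stationary policy is imitated by giving rate 1 to its actions and rate $\zeta$ to the others. The probability of a deviation is at most $n\zeta$ per step, and the expected number of steps is at most $(n+1)/\gamma$. The two values differ by at most $\delta/4$.

The extremes of (8) are therefore within $\delta/2$ of the required values. Approximate the logarithms of the rates from above by rationals, within $\delta/(8k)$. This changes (8), and its complement to 1, by a factor of at most $2^{\delta/8}$.

Apply Theorem 6 with accuracy $\delta/8$ and $B=\{\text{target},\text{stop}\}$. Take $A=\{\text{target}\}$ for the largest value. For the smallest, take $A=\{\text{stop}\}$ and subtract the result from 1. The last two approximations contribute an error of at most $2^{\delta/4}-1\le\delta/4$. This leaves $\delta/4$ for rounding the answer to ordinary binary notation. ∎

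In a *concurrent reachability game*, two players choose actions simultaneously in each of finitely many states. Their choices determine a rational distribution for the next state. One player maximizes the probability of reaching a target, and the other minimizes it.

The class TFNP consists of the search problems that always have a solution of polynomial length, verifiable in polynomial time.

**Corollary 8** *Approximating the value of a concurrent reachability game within $\delta$, with $\delta$ given in binary, is in TFNP.*

**Proof.**

We use the patience bound of [14] (see also [10, 13]). For each $\varepsilon>0$, both players have $\varepsilon$-optimal stationary strategies whose positive probabilities are at least $2^{-2^d}$, where $d$ is polynomial in the size of the game and in $\log(1/\varepsilon)$.

Round these probabilities to floating-point weights, as in [10]. In a chain with $s$ states, changing each transition probability by a factor between $1/\kappa$ and $\kappa$ changes a reachability probability by a factor between $\kappa^{-2s}$ and $\kappa^{2s}$. This follows from the forest formula [11, Chapter 6, Lemma 3.3]. Hence both players have $\delta/8$-optimal stationary strategies with floating-point weights of polynomial length.

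The certificate is a pair of strategies in this format. Fixing either one leaves a Markov decision process with floating-point weights for the opponent. Use Corollary 7 to estimate what each strategy guarantees, within $\delta/8$. Accept if the two estimates differ by at most $\delta/2$.

The pair described above is accepted. For any pair, the value of the game lies between the two guarantees. So for an accepted pair, either estimate is within $\delta$ of the value. ∎

## 6 Comparing arcs

### 6.1 Arcs leaving the root

Let $G$ be complete, with one arc for each ordered pair of nodes, and let the root $r$ be prescribed. Fix $y\ne r$.

Consider the spanning forests that consist of two directed trees, rooted at $r$ and at $y$. Let $H$ be their maximum weight. For $x\ne y$, let $H_x$ be the maximum weight among those in which $x$ belongs to the tree of $r$. Put $D_x=H_x-H$.

The best tree containing $(x,y)$ has weight $w_{(x,y)}+D_x+H$. Thus the parent of $y$ is chosen by maximizing $w_{(x,y)}+D_x$. Let $\underline D_x$ and $\overline D_x$ be the extremes of $D_x$ over $W$.

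**Proposition 9** *For rational intervals, $\underline D_x$ and $\overline D_x$ are computable in polynomial time. The arc $(x,y)$ is in the common pattern if*

$$l_{(x,y)}+\underline D_x>u_{(x',y)}+\overline D_{x'}\qquad\text{for all }x'\notin\{x,y\}. \tag{9}$$

*For $x=r$, this condition is also necessary.*

**Proof.**

We have $D_r=0$. For $x\ne r$, delete the arcs entering $r$ or $y$, and add the arcs $(x,r)$ and $(x,y)$ with weight zero. The new graph is strongly connected.

Its trees rooted at $r$ correspond to the forests in which $x$ descends from $r$. Its trees rooted at $y$ correspond to those in which $x$ descends from $y$. Hence $D_x=\min(0,F_r-F_y)$, with the scores taken in the new graph. Theorem 5 gives the extremes of this quantity.

Condition (9) makes $x$ the unique best parent of $y$ for every $w$. If $x=r$, the quantities $w_{(r,y)}$, $w_{(x',y)}$ and $D_{x'}$ depend on disjoint sets of weights. Their extremes can be attained together, so (9) is necessary. ∎

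A dependency forest can be represented as a tree below an artificial root. Proposition 9 then finds exactly the variables that have no parent in any plausible forest.

### 6.2 Arbitrary arcs

For $x\ne r$, condition (9) ignores the logical dependence between $D_x$ and $D_{x'}$. Unless P = NP, no polynomial-time test can take it fully into account.

**Theorem 10** *Deciding whether a given arc is in the common pattern is coNP-complete, with or without a prescribed root. This holds for complete graphs in which each interval is $\{0\}$, $\{-1\}$, $\{-k\}$ or $[-1,0]$.*

**Proof.**

A tree is plausible iff it is maximum when its own arcs take their upper weights and all the other arcs take their lower weights. So a plausible tree that omits the arc is a certificate verifiable in polynomial time, and the problem is in coNP.

For hardness, take a formula in conjunctive normal form, with at least one clause and no empty clause. Create nodes $r,x,x',y$, a node for each of the two literals of each variable, a node $p_i$ for each variable, and a node $q_j$ for each clause. Call the negative of a weight a *cost*, and allow the following parents.

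| Node | Parent | Cost |
|---|---|---|
| $y$ | $x'$ | $0$ |
| $y$ | $x$ | $1$ |
| $x$ | any $p_i$ | $0$ |
| $x'$ | any $q_j$ | $0$ |
| $x$ or $x'$ | $r$ | $1$ |
| a literal | $x$ or $y$ | $[0,1]$ |
| $p_i$ | a literal of variable $i$ | $[0,1]$ |
| $q_j$ | a literal of clause $j$ | $[0,1]$ |

All the other arcs have cost $k$. The listed arcs contain a tree, and its cost is at most $k-1$. So plausible trees use only listed arcs and are rooted at $r$. We show that $(x',y)$ is outside the common pattern iff the formula is satisfiable.

(⇐) Given a satisfying assignment, build a tree $T$ as follows. Take the arcs $(r,x)$, $(x,y)$ and $(q_1,x')$. Attach the false literals to $x$ and the true literals to $y$. Attach each $p_i$ to its false literal, and each $q_j$ to one of its true literals.

Give cost 0 to the imprecise arcs of $T$, and cost 1 to the other imprecise arcs. Then $T$ has cost 2. Consider the two disjoint sets

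$$\{x\}\cup\{p_i\}_i\cup\{\text{false literals}\},\qquad\{x',y\}\cup\{q_j\}_j\cup\{\text{true literals}\}.$$

Each arc entering either set costs at least 1, and each tree rooted at $r$ enters both. So $T$ is optimal, and it omits $(x',y)$.

(⇒) Let $T$ be optimal for some costs, and suppose that it omits $(x',y)$. Then $x$ is the parent of $y$. Every $p_i$ now descends from $x$, so the parent of $x$ is $r$. Call a literal *selected* if its parent is $y$.

Suppose that the parent of some $p_i$ is selected. Change the parents of $x'$, $y$ and $x$ to $r$, $x'$ and $p_i$, respectively. The result is a tree, and its cost changes by at most $1-1-1<0$. This is impossible. Hence no variable has both of its literals selected.

Suppose that the parent of some $q_j$ is not selected. Change the parents of $x'$ and $y$ to $q_j$ and $x'$. The result is again a tree, cheaper by at least 1. Hence each clause contains a selected literal.

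Making the selected literals true satisfies the formula. ∎

## 7 Conclusions

For directed trees with interval weights, exact robust inference about the root takes polynomial time. Two properties make this possible. The vectors of scores, taken up to additive constants, are closed under maxima and are described by dominance along cycles. Their greatest normalized element is also stable under small changes of the intervals. The same element gives the scale at which sums over trees can be optimized, and this yields the results on Markov decision processes and concurrent games.

The results have three limitations. The whole common pattern cannot be found in polynomial time unless P = NP, so the test (9) is only sufficient for arcs that do not leave the root. Theorem 6 is an approximation result, and does not give a strongly polynomial exact algorithm for Markov decision processes. Finally, the weights are assumed to vary independently. When the intervals enclose logically dependent scores, as under the imprecise Dirichlet model, the certified conclusions remain valid but may be more cautious than necessary.
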